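\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\title{Adversarial Guarantees and Stochastic Fast Rates\\ under Temporal Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koolen, Gr\"unwald and Van Erven (2016) showed that online learners with worst-case guarantees can attain regret of order $\rho=(BK)^{\frac1{2-\kappa}}T^{\frac{1-\kappa}{2-\kappa}}$ under a $(B,\kappa)$-Bernstein condition, where $K$ is the complexity of the comparator. Their condition must hold given the entire past, which excludes most time series. We require it only given the past up to $\tau$ rounds ago, and only approximately. For a stationary mixing process, a Bernstein marginal is then enough. We give a learner that knows none of the parameters, keeps $O(\sqrt T)$ regret against adversaries, and has regret $O(\rho+\tau K)$ in expectation and with high probability, both for experts and for online convex optimization. Dependence thus leaves the leading term unchanged, whereas learners that delay their updates lose a factor $\tau^{1/(2-\kappa)}$. For experts we also determine the minimax regret at every lag: it is of order $\min\{\sqrt{KT},\,\rho(1+\tau K/\rho)^{\kappa/2}\}$.
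\end{abstract}

\section{Introduction}

We study online learning with full information in two standard forms, the Hedge setting and online convex optimization (OCO). Against an adversary, regret of order $\sqrt T$ is unavoidable in both \citep{CBL}. On stochastic data one hopes to do better, with the same algorithm and without tuning. \citet{KGE} proved that Squint \citep{squint} and MetaGrad \citep{metagrad} achieve this. Under a Bernstein condition with exponent $\kappa\in[0,1]$, their regret grows like $T^{\frac{1-\kappa}{2-\kappa}}$, up to logarithms.

Later work has treated sparse comparators \citep{GW}, the failure of Hedge with a decreasing learning rate to adapt \citep{MG}, cheaper versions of MetaGrad \citep{EKH}, and corrupted losses with a gap \citep{Ito}. The Bernstein rates in this literature need i.i.d.\ losses, or a condition that holds given the entire past. The latter means that one predictor is best in every round, whatever has just happened. A misspecified model of a time series rarely has this property, however benign the stationary distribution is.

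We ask what remains of the fast rates if the condition holds only given the past up to $\tau$ rounds ago. The usual tools for such data are blocking \citep{Yu} and delayed updates \citep{ACN}. They divide the effective sample size by $\tau$, which multiplies the regret by $\tau^{1/(2-\kappa)}$. We show that this factor can be avoided. A new algorithm, Cascade, attains the i.i.d.\ rate plus an additive term linear in $\tau$, without knowing $\tau$ (Theorem~\ref{thm:main}). In the Hedge setting we also find the minimax regret for all parameter values (Theorem~\ref{thm:minimax}). It follows that Cascade attains the i.i.d.\ rate at every lag at which any learner can.

The proof rests on a dichotomy. If the losses have little positive autocorrelation, their sums concentrate as if they were independent. If they have much, a learner that follows the recent trend makes a profit. The empirical long-run variance measures both the loss of concentration and the profit, and we arrange for the two to cancel.

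Section~\ref{sec:setup} fixes the settings and states the results. Section~\ref{sec:examples} applies them to several kinds of dependent data. Section~\ref{sec:proof} constructs and analyses the algorithm, with the remaining proofs in the appendices.

\section{Setup}\label{sec:setup}

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write $x_+=\max\{x,0\}$ and set $0^0=1$.

\subsection{Hedge Setting}

Let $\F$ be a countable set of experts with a positive prior $\pi$. In round $t$ the learner chooses a distribution $w_t$ on $\F$ and then sees $\ell_t\in[0,1]^\F$. Its regret against expert $k$ is $R_T^k=\sum_{t\le T}(\ip{w_t}{\ell_t}-\ell_t^k)$. For a complexity level $K$, define
\[
\F_K=\{k:\ln(4/\pi^k)\le K\},\qquad \hat R_T=\max_{k\in\F_K}R_T^k .
\]
Note that $|\F_K|\le e^K/4$. For $N$ experts, the uniform prior and $K\ge\ln(4N)$, $\hat R_T$ is the regret against the best expert in hindsight.

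\subsection{Online Convex Optimization (OCO)}

Let $\U\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. The learner chooses $w_t\in\U$ and then sees a convex function $\ell_t$, which has a subgradient $\nabla\ell_t(u)$ of norm at most $G$ at every $u\in\U$. We normalize $DG=1$. The regret against $u$ is $R_T^u=\sum_{t\le T}(\ell_t(w_t)-\ell_t(u))$, and $\hat R_T=\max_{u\in\U}R_T^u$. In this setting the horizon $T$ is known.

\subsection{Lagged Family of Stochastic Assumptions}

Let the losses be adapted to a filtration $(\G_t)$, with $\G_t$ trivial for $t\le0$. Fix a reference predictor $f^*$, which is an expert or a point of $\U$. The excess losses and the base complexity are
\begin{align*}
x_t^f&=\ell_t^f-\ell_t^{f^*}, & K_0&=\ln(4/\pi^{f^*}) &&\text{(Hedge)},\\
x_t^f&=\ell_t(f)-\ell_t(f^*), & K_0&=\ln4+d\ln(3T) &&\text{(OCO)}.
\end{align*}

\begin{condition}\label{cond}
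Let $B\ge1$, $\kappa\in[0,1]$ and $\tau\in\{1,2,\dots\}$, and let $\zeta_t\in[0,3]$ be adapted. The \emph{$(B,\kappa)$-Bernstein condition holds at lag $\tau$ with slack $(\zeta_t)$} if, for all $f$ and $t$, almost surely $\E[x_t^f+\zeta_t\mid\G_{t-\tau}]\ge0$ and
\[
\E\big[(x_t^f)^2\mid\G_{t-\tau}\big]\le B\,\E\big[x_t^f+\zeta_t\mid\G_{t-\tau}\big]^\kappa .
\]
The total slack is $\Gamma=\sum_{t\le T}\zeta_t$.
\end{condition}

By the tower property and Jensen's inequality, the condition gets weaker as $\tau$ grows. The assumption of \citet{KGE} is the case $\tau=1$, $\Gamma=0$. For OCO they impose it on the linearized excess losses $\ip{u-f^*}{\nabla\ell_t(u)}$. That version implies ours, with $B$ multiplied by a factor depending only on $\kappa$ (Lemma~\ref{lem:lin}).

\subsection{Main Result}

Fix $K\ge K_0$ and a slack budget $g\ge0$, and put
\[
\rho=(BK)^{\frac1{2-\kappa}}\,T^{\frac{1-\kappa}{2-\kappa}} .
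\]
We write $\hat R_T\preceq X$ if, for an absolute constant $C$, both
\[
\E[(\hat R_T)_+]\le CX\ \text{ whenever }\E[\Gamma]\le g,
\qquad\text{and}\qquad
\mathbb P\{\hat R_T>CX,\ \Gamma\le g\}\le e^{-K}.
\]
For failure probability $\delta$, take $K=K_0+\ln(1/\delta)$.

\begin{theorem}\label{thm:main}
Cascade, which is given none of $B,\kappa,\tau,K,g$, has the following guarantees.
\begin{enumerate}
\item[(a)] On every loss sequence, $R_T^k\lesssim\sqrt{T\ln(4/\pi^k)}$ for all $k$ and $T$ in the Hedge setting, and $\hat R_T\le3\sqrt T$ in OCO.
\item[(b)] Under Condition~\ref{cond}, in both settings,
\[
\hat R_T\ \preceq\ \rho+\tau K+\rho^{1-\kappa/2}g^{\kappa/2}.
\]
\end{enumerate}
\end{theorem}

For $\tau=1$ and $g=0$ this gives the rates in the main theorem of \citet{KGE}. Even there the conclusion is somewhat stronger. The comparator is chosen in hindsight, and in the Hedge setting $K_0$ has no $\ln\ln T$ term (\citet{Orabona} removes that term from the data-independent bound of Squint). The main gain is that the same rate holds for all lags up to $\rho/K$, a positive power of $T$ when $\kappa<1$. The next theorem shows that this range is sharp and describes what happens beyond it.

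\begin{theorem}\label{thm:minimax}
In the Hedge setting, let $K_0\le K\le T$ and
\[
\Psi=\min\Big\{\sqrt{KT},\ \rho+\rho^{1-\kappa/2}(\tau K+g)^{\kappa/2}\Big\}.
\]
\begin{enumerate}
\item[(a)] Under Condition~\ref{cond}, an algorithm that is given only $\tau$ achieves $\hat R_T\preceq\Psi$ whenever $K\ge\ln\tau$. If $B,\kappa,K,g,T$ are also given, the restriction $K\ge\ln\tau$ can be dropped.
\item[(b)] Take $N\ge2$ experts, the uniform prior and $K=\ln(4N)$. For all $B,\kappa,\tau,g$ and every learner, some stationary process satisfies Condition~\ref{cond} with $\Gamma\le g$ and forces $\E[R_T^{f^*}]\gtrsim\Psi$. For $\tau=1$ the process is i.i.d.
\end{enumerate}
\end{theorem}

For example, with $\kappa=1$ and $g=0$ the minimax regret is of order $K\sqrt{B(B+\tau)}$, until this reaches $\sqrt{KT}$. With $\kappa=\tau=1$ we get $BK+\sqrt{BKg}$, the form found by \citet{Ito} for corrupted losses with a gap.

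Most earlier fast rates for dependent data concern excess risk under the stationary distribution \citep{SC,AW,AD}, and the mixing coefficients enter their leading term. For the square loss, \citet{ZTPM} move the mixing time into a lower-order term. Their leading term still contains a long-run variance, which can be $\tau$ times the marginal variance. In Theorem~\ref{thm:main} the leading term involves no correlations at all. For regret, the closest result we know is that of \citet{BGL}, who analyse follow-the-leader and Hedge on $\varphi$-mixing losses with a gap.

Our results have three limitations. They concern a new algorithm, and we make no claim about Squint or MetaGrad at lags $\tau>1$. The lower bound is for the Hedge setting only. Finally, while Cascade takes time $O(N\ln T)$ per round for $N$ experts, its OCO version evaluates the losses on a net, so unlike MetaGrad it takes time exponential in $d$.

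\section{Examples}\label{sec:examples}

For a stationary process, let $\beta(s)$ be the $\beta$-mixing coefficient: the total variation distance between the joint law of $(\ell_t)_{t\le0}$ and $(\ell_t)_{t\ge s}$ and the product of their laws. We call the marginal $(B,\kappa)$-Bernstein if $\E[x_1^f]\ge0$ and $\E[(x_1^f)^2]\le B\,\E[x_1^f]^\kappa$ for all $f$.

\subsection{Both Settings: Mixing Implies Lagged Bernstein}

\begin{lemma}\label{lem:mix}
For every $\tau$, a stationary process with a $(B,\kappa)$-Bernstein marginal satisfies Condition~\ref{cond} with parameters $(2B,\kappa,\tau)$ and $\E[\Gamma]\le3T\beta(\tau)$.
\end{lemma}
\begin{proof}
Use the filtration generated by the losses. Let $\epsilon_t$ be the total variation distance between the law of $\ell_t$ given $\G_{t-\tau}$ and its marginal law, so $\E[\epsilon_t]\le\beta(\tau)$. Put $\zeta_t=3\epsilon_t$ and $\mu=\E[x_t^f]$. Then $\E[x_t^f+\zeta_t\mid\G_{t-\tau}]\ge\mu+\epsilon_t$, while $\E[(x_t^f)^2\mid\G_{t-\tau}]\le B\mu^\kappa+\epsilon_t\le2B(\mu+\epsilon_t)^\kappa$.
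\end{proof}

Suppose $\beta(s)\le2e^{-s/t_0}$ with $t_0\ge1$, and $T\ge2$. Taking $\tau=\lceil t_0\ln T\rceil$ and $g=6$ shows that Cascade has expected regret $\lesssim\rho+Kt_0\ln T$. For $\kappa<1$ the second term is of lower order.

\subsection{Hedge Setting: Polynomial Mixing}

\begin{corollary}
Fix $N\ge2$, $B\ge1$, $\kappa\in(0,1]$ and $\alpha>0$. Over stationary processes with a $(B,\kappa)$-Bernstein marginal and $\beta(s)\le s^{-\alpha}$, the minimax expected regret grows as
\[
T^{\frac12-\frac\kappa2\min\left\{\frac1{2-\kappa},\,\frac\alpha{1+\alpha}\right\}} .
\]
This is the i.i.d.\ rate if and only if $\alpha(1-\kappa)\ge1$, and in that case Cascade attains it.
\end{corollary}
\begin{proof}
For the upper bounds, use Lemma~\ref{lem:mix} with $\tau=\lceil T^{1/(1+\alpha)}\rceil$ and $g=3\tau$ in Theorems~\ref{thm:main}(b) and~\ref{thm:minimax}(a). For the lower bound, use Theorem~\ref{thm:minimax}(b) with $g=0$ and $\tau=\lfloor(T/K)^{1/(1+\alpha)}\rfloor$. By Appendix~\ref{app:lower}, that process has $\beta(s)\le\tau K/T\le\tau^{-\alpha}$ for $s<\tau$, and $\beta(s)=0$ for $s\ge\tau$.
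\end{proof}

\subsection{Hedge Setting: Repeated Losses}

Draw loss vectors i.i.d.\ from a $(1,\kappa)$-Bernstein distribution and repeat each one $\tau$ times. Assume that $\tau$ divides $T$ and $K=\ln(4N)\le T/\tau$. Condition~\ref{cond} holds at lag $\tau$ without slack, so Cascade has expected regret $\lesssim\rho+\tau K$. At lag $1$ the condition without slack fails for $\tau\ge2$, unless $f^*$ almost surely has the smallest loss in every round.

Now consider any learner whose $w_t$ depends only on $\ell_1,\dots,\ell_{t-\tau}$. Averaging its weights over each block gives a learner for the i.i.d.\ problem with horizon $T/\tau$. By Theorem~\ref{thm:minimax}(b), its worst-case expected regret is therefore
\[
\gtrsim\ \tau K^{\frac1{2-\kappa}}(T/\tau)^{\frac{1-\kappa}{2-\kappa}}=\tau^{\frac1{2-\kappa}}\rho .
\]
So the most recent losses must be used.

\subsection{Hedge Setting: Misspecified Markov Chains}

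Let the experts be all maps from the last $m$ bits of a binary sequence to a guess for the next bit, under $0/1$ loss. \citet{KGE} obtain a fast rate when the source is a Markov chain of order $m$. Let it instead be any stationary source with $\beta(s)\le2e^{-s/t_0}$, such as a hidden Markov model on a finite, irreducible, aperiodic chain. Write $p_h$ for the stationary probability of a one after context $h$, assume $p_h\neq\frac12$, and let $f^*$ guess the more likely bit. Given a context on which $f$ and $f^*$ differ, $x_t^f$ has second moment $1$ and mean $|2p_h-1|$. The marginal is thus $(B,1)$-Bernstein with $B=1/\min_h|2p_h-1|$, and Cascade has expected regret $\lesssim(B+m+t_0\ln T)2^m$.

\subsection{OCO: Absolute Loss on a Time Series}

Let $\ell_t(u)=|u-z_t|$ on $[0,1]$, where $(z_t)$ is stationary with $\beta(s)\le2e^{-s/t_0}$ and has marginal density at least $q>0$ on $[0,1]$. With $f^*$ the median, $\E[x_t^u]\ge q(u-f^*)^2\ge q\,\E[(x_t^u)^2]$. The expected regret is therefore $\lesssim(1/q+t_0\ln T)\ln T$, even though the conditional median of $z_t$ may change in every round.

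\section{Proof of Main Result}\label{sec:proof}

We prove Theorem~\ref{thm:main} for the Hedge setting here, and reduce OCO to it in Appendix~\ref{app:oco}. After fixing notation we describe an aggregation rule and stack copies of it to form Cascade. We then derive an individual-sequence bound with a negative long-run variance term, and show that under Condition~\ref{cond} this term pays for the second-order part of the bound.

\subsection{Notation: Variance Profile and Long-run Variance}

For $z\ge0$ let $\psi(z)=T\min\{1,B(z/T)^\kappa\}$. This function is nonnegative, nondecreasing and concave, hence subadditive. For $M>0$,
\begin{equation}\label{eq:psi}
\min\{z,T\}\le\psi(z)\le\psi(M)\max\{1,z/M\},
\qquad
K\psi(z)=\min\{KT,\rho^{2-\kappa}z^\kappa\}.
\end{equation}
For a window length $n$ and a finitely supported sequence $r=(r_t)_{t\in\mathbb Z}$, define
\begin{equation}\label{eq:Q}
Q(r)=\frac1n\sum_{s\in\mathbb Z}\Big(\sum_{t=s+1}^{s+n}r_t\Big)^2
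=\sum_tr_t^2+2\sum_tr_t\sum_{i=1}^{n-1}\Big(1-\frac in\Big)r_{t-i}.
\end{equation}
The identity holds because two rounds at distance $i<n$ share $n-i$ windows. Up to normalization, $Q$ is the long-run variance estimator of \citet{NW}.

\subsection{Aggregation around a Base Strategy}

A \emph{strategy} is a sequence of distributions on $\F$, each determined by the earlier losses. Take a base strategy $p$ and countably many candidate strategies $y^i$. Give the candidates positive masses $\mu_i$ summing to one, and rates $\eta_i\in(0,\frac12]$ with $\sum_i\mu_i/\eta_i<\infty$. Put
\[
d_t^i=\ip{p_t-y_t^i}{\ell_t},\qquad
W_t^i=\mu_i\prod_{s<t}(1+\eta_id_s^i),\qquad
\omega_t^i=W_t^ie^{-\eta_ih_t},
\]
where $h_t$ is chosen so that $\sum_i\omega_t^i=1$. The \emph{aggregate} is $q_t=\sum_i\omega_t^iy_t^i$.

This rule is not new. With equal rates it is Prod \citep{CMS}, centred at a baseline as by \citet{EKMW} and \citet{SNL}. The normalization for unequal rates comes from multi-scale mirror descent \citep{BDHN,CLW}.

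\begin{lemma}\label{lem:agg}
For every candidate $i$,
\[
\sum_{t\le T}\ip{q_t-y_t^i}{\ell_t}\le\frac{\ln(1/\mu_i)}{\eta_i}+\eta_i\sum_{t\le T}(d_t^i)^2+\sum_l\frac{\mu_l}{\eta_l}-\frac1{\eta_i}.
\]
If all rates are equal, the last two terms cancel.
\end{lemma}
\begin{proof}
The convex function $F_t(h)=h+\sum_lW_t^le^{-\eta_lh}/\eta_l$ is minimized at $h_t$, and $F_{t+1}(h_t)=F_t(h_t)+\ip{p_t-q_t}{\ell_t}$. Hence
\[
\min F_{T+1}\le\sum_l\mu_l/\eta_l+\sum_{t\le T}\ip{p_t-q_t}{\ell_t}.
\]
Keeping only term $i$ of the sum in $F_{T+1}$ gives $\min F_{T+1}\ge(1+\ln W_{T+1}^i)/\eta_i$. Now use $\ln(1+u)\ge u-u^2$ for $u\ge-\frac12$, and rearrange.
\end{proof}

\subsection{The Cascade Algorithm}

Cascade has a strategy $w^{(j)}$ for each level $j=0,1,\dots$, and it plays $w^{(0)}$. Let $c=1/64$. Level $j$ uses
\[
n=2^j,\qquad\eta=c/n,\qquad p_t=w_t^{(j+1)},\qquad a_t=p_{t-2n},
\]
where $p_s=\pi$ for $s\le0$. Thus its base is the next slower level, and $a$ is a stale copy of that base. Set $r_t^k=\ip{a_t}{\ell_t}-\ell_t^k$ for $t>n$, and $r_t^k=0$ for $t\le n$. The trend of expert $k$ and the resulting stake are
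\[
m_t^k=\sum_{i=1}^{n-1}\Big(1-\frac in\Big)r_{t-i}^k,\qquad\theta_t^k=c\,(1+\eta m_t^k).
\]
Let $e_k$ be the point mass at $k$. The candidates are $p$, with mass $\frac12$, and
\[
y_t^{k,b}=\tfrac14p_t+\tfrac34e_k+b\,\theta_t^k(e_k-a_t),\qquad k\in\F,\ b\in\{0,1\},
\]
each with mass $\pi^k/4$. All have rate $\eta$. A candidate with $b=1$ moves mass from the stale weights to expert $k$, and moves more when $k$ has recently beaten them.

For $t\le n$ we set $w_t^{(j)}=\pi$. For $t>n$, $w_t^{(j)}$ is the aggregate, computed with the losses of the first $n$ rounds replaced by zero. The aggregate also equals $\pi$ for $t\le n$, so the two cases agree. In round $t$ only the levels with $2^j<t$ need to be computed.

Stacking learners over geometric time scales appears in \citet{KP}. Comparing a stable learner with its stale copy is how \citet{AD} analyse mixing data; here the stale copy is part of the algorithm. The next lemma, proved in Appendix~\ref{app:steady}, shows that subtracting it is allowed.

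\begin{lemma}\label{lem:steady}
At every level, $p_t/2\le a_t\le2p_t$ coordinatewise, $0<\theta_t^k\le1/63$, and all candidates are probability distributions.
\end{lemma}

\subsection{A Second-order Bound with a Negative Term}

Fix $T$, and let $R_j^k$ be the regret of $w^{(j)}$ against $k$ after $T$ rounds. At level $j$, set $r_t^k=0$ for $t>T$ and define
\[
A^k=\sum_tr_t^k,\quad Q^k=Q(r^k),\quad Z^k=A^k+\frac\eta2Q^k,\quad
V^k=\sum_{n<t\le T}v_t^k,
\]
where $v_t^k=\sum_la_t^l(\ell_t^l-\ell_t^k)^2$.

\begin{lemma}\label{lem:level}
On every loss sequence, for every level $j$ and every $k\in\F_K$,
\begin{align}
R_j^k&\le R_{j+1}^k+64n,\label{eq:safe}\\
R_j^k&\le\tfrac14R_{j+1}^k+65nK+2\eta V^k-c\,(Z^k)_+.\label{eq:level}
\end{align}
\end{lemma}
\begin{proof}
Levels $j$ and $j+1$ agree in the first $n$ rounds. So Lemma~\ref{lem:agg} for the candidate $p$ gives \eqref{eq:safe}.

For $t>n$ let $\xi_t=\ip{p_t}{\ell_t}-\ell_t^k$. Jensen's inequality and Lemma~\ref{lem:steady} give $(r_t^k)^2\le v_t^k$ and $\xi_t^2\le2v_t^k$. The candidate $y^{k,b}$ therefore has
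\[
d_t^2=\big(\tfrac34\xi_t+b\,\theta_t^kr_t^k\big)^2\le\tfrac32v_t^k .
\]
By \eqref{eq:Q}, $\sum_t\theta_t^kr_t^k=cA^k+\frac{c\eta}2\big(Q^k-\sum_t(r_t^k)^2\big)\ge cZ^k-\frac\eta2V^k$. Since the loss of $y^{k,b}_t$ exceeds that of $k$ by $\frac14\xi_t-b\,\theta_t^kr_t^k$,
\begin{equation}\label{eq:cand}
\sum_{n<t\le T}\big(\ip{y_t^{k,b}}{\ell_t}-\ell_t^k\big)\le\frac14\sum_{n<t\le T}\xi_t+\frac\eta2V^k-b\,cZ^k .
\end{equation}
By Lemma~\ref{lem:agg}, the aggregate loses at most $64nK+\frac32\eta V^k$ more than this candidate. The first $n$ rounds add at most $n\le nK$ to $R_j^k-\frac14R_{j+1}^k$. Choosing the better $b$ gives \eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), Hedge setting]
Iterate \eqref{eq:level} over the levels $j,j+1,\dots$, using $V^k\le T$ and the fact that no regret exceeds $T$. The window doubles at each step while the coefficient shrinks by a factor $4$, so the series converges. Together with \eqref{eq:safe}, this gives
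\begin{equation}\label{eq:worst}
R_i^k\lesssim2^jK+T/2^j\qquad\text{for all }i\le j\text{ and }k\in\F_K .
\end{equation}
Take $K=\ln(4/\pi^k)$. If $K\le T$, choose $2^j$ within a factor two of $\sqrt{T/K}$. Otherwise $R_T^k\le T\le\sqrt{KT}$.
\end{proof}

\subsection{From Long-run Variance to the Bernstein Parameters}

Condition~\ref{cond} enters only through the following lemma, which is proved in Appendix~\ref{app:conc}. For use in Appendix~\ref{app:oco}, we allow $\zeta_t\in[0,5]$ from here on.

\begin{lemma}\label{lem:conc}
Assume Condition~\ref{cond}. Let $n\ge\tau$, $\eta=c/n$ and $L>0$, and let $a_t$ be any $\G_{t-2n}$-measurable distributions. Put $r_t=\sum_ka_t^kx_t^k$ and $v_t=\sum_ka_t^k(x_t^k)^2$ for $n<t\le T$, and $r_t=v_t=0$ otherwise. With probability at least $1-2e^{-L}$,
\[
Y:=\sum_tr_t+\frac\eta{200}Q(r)+2\Gamma+\frac{800L}\eta\ \ge\ 0
\qquad\text{and}\qquad
\sum_tv_t\le4\psi(Y+nL).
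\]
\end{lemma}

Let $\hat k$ be the best expert of $\F_K$ in hindsight, and let $\Delta=\sum_{t\le T}(\ell_t^{f^*}-\ell_t^{\hat k})\ge0$. We abbreviate the superscript $f^*$ to $*$ and write $\hat R_j=R_j^{\hat k}=R_j^*+\Delta$. At level $j$ put
\[
z=\max\{0,\ Z^{\hat k},\ Z^*-48\Delta\},\qquad V=\max\{V^{\hat k},V^*\}.
\]
Since $48c=\frac34$, applying \eqref{eq:level} to both $\hat k$ and $f^*$ gives
\begin{equation}\label{eq:rec}
\hat R_j\le\tfrac14\hat R_{j+1}+65nK+2\eta V-cz .
\end{equation}
We now show that the variance $V$ can be large only if the profit $z$ is large.

\begin{lemma}\label{lem:var}
There is an absolute constant $C_1\ge1$ with the following property. Under Condition~\ref{cond}, at any level with $n\ge\tau$ and for any $L>0$, with probability at least $1-e^{-L}$,
\[
V\le C_1\,\psi\big(z+n(K+L)+\Gamma\big).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:conc}, with $L'=K+L$ in place of $L$, to the stale weights $a$ and to each constant strategy $e_k$ with $k\in\F_K$. Because $e^K\ge4$, the total failure probability is at most $2(1+e^K/4)e^{-L'}\le e^{-L}$. Assume that there is no failure, and put
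\[
u=z+n+2\Gamma+800L'/\eta .
\]
For $a$, the inequality $Y\ge0$ says that $z+n-A^*\le u+\frac\eta{200}Q^*$. Since $A^{\hat k}\ge A^*+\Delta-n$ and $Z^{\hat k}\le z$, it follows that
\begin{equation}\label{eq:lead}
\Delta+\frac\eta2Q^{\hat k}\le z+n-A^*\le u+\frac\eta{200}Q^* .
\end{equation}
Since $Z^*\le z+48\Delta$, we also have
\[
\frac\eta2Q^*\le z-A^*+48\Delta\le49\Big(u+\frac\eta{200}Q^*\Big),
\]
so $\eta Q^*\le200u$. Now \eqref{eq:lead} gives $\Delta\le2u$ and $\eta Q^{\hat k}\le4u$, and hence $A^*\le z+48\Delta\le97u$. Therefore $Y+nL'\le100u$ for the strategy $a$, and $V^*\le4\psi(100u)$.

For the strategy $e_{\hat k}$, the sequence $r$ in Lemma~\ref{lem:conc} is $r^*-r^{\hat k}$. Its sum is at most $n-\Delta\le n$, and $\eta Q(r)\le2\eta Q^*+2\eta Q^{\hat k}\le408u$. Again $Y+nL'\le100u$, so $\sum_{n<t\le T}(x_t^{\hat k})^2\le4\psi(100u)$. Finally,
\[
V^{\hat k}\le2V^*+2\sum_{n<t\le T}(x_t^{\hat k})^2\le16\psi(100u).
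\]
As $u\lesssim z+n(K+L)+\Gamma$, the claim follows from \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), Hedge setting]
Consider a level with $n\ge\tau$ and $nK\ge2C_1\rho$. By \eqref{eq:psi}, $K\psi(nK)\le\rho^{2-\kappa}(nK)^\kappa\le\rho nK$, so $\psi(nK)\le n\rho$. On the event of Lemma~\ref{lem:var}, subadditivity and \eqref{eq:psi} give
\[
2\eta V\le\frac{2cC_1}n\Big(\psi(\Gamma)+n\rho\,\frac{z+n(K+L)}{nK}\Big)
\le\frac{C_1\psi(\Gamma)}n+cz+cn(K+L).
\]
The term $cz$ cancels in \eqref{eq:rec}, which leaves
\[
\hat R_j\le\tfrac14\hat R_{j+1}+66n(K+L)+C_1\psi(\Gamma)/n .
\]
Now let $n=2^j$ be the smallest power of two that is at least
\[
\max\big\{4\tau,\ 2C_1\rho/K,\ \sqrt{\psi(g)/K}\big\}.
\]
Apply the recursion at each level $j+l$, $l\ge0$, with $L+l+1$ in place of $L$. The failure probabilities sum to less than $e^{-L}$. Iterating, and then using \eqref{eq:safe}, we find that with probability at least $1-e^{-L}$,
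\begin{equation}\label{eq:tail}
\hat R_i\lesssim n(K+L)+\psi(\Gamma)/n\qquad\text{for all }i\le j .
\end{equation}
By the choice of $n$ and \eqref{eq:psi}, $nK+\psi(g)/n\lesssim\rho+\tau K+\rho^{1-\kappa/2}g^{\kappa/2}$. Taking $i=0$ and $L=K$ gives the probability bound. Integrating \eqref{eq:tail} over $L$ and using $\E[\psi(\Gamma)]\le\psi(\E[\Gamma])$ gives the bound in expectation.
\end{proof}

\section{Conclusion}

Fast regret rates do not require one predictor to be best given the entire past. A Bernstein condition at a lag suffices, and an algorithm that is safe against adversaries pays for the lag only additively, without knowing it. For experts, the rate is now determined at every lag. Two questions remain open: whether the optimal rate for $\tau K\gg\rho$ can be reached without knowing $\tau$, and whether the OCO guarantee can be obtained in polynomial time.

\appendix

\section{Proof of Lemma~\ref{lem:steady}}\label{app:steady}

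Call a positive sequence \emph{$\lambda$-steady} if its logarithm changes by at most $\lambda$ per round. Sums of $\lambda$-steady sequences are $\lambda$-steady, and under products the constants add. Fix $T$ and consider rounds $t\le T$. Along with the lemma, we prove by downward induction on $j$ that each coordinate of $w^{(j)}$ is $36\eta$-steady, where $\eta=c2^{-j}$. Levels with $2^j\ge T$ play $\pi$ throughout, which starts the induction.

At level $j$, the coordinates of $p$ and $a$ are $18\eta$-steady by the induction hypothesis. Since $2n\cdot18\eta=36/64<\ln2$, we get $p_t/2\le a_t\le2p_t$. From $|m_t^k|\le n/2$ we get $|\eta m_t^k|\le c/2$, and so $0<\theta_t^k\le1/63$. Hence $\theta_t^ka_t\le p_t/20$, and the candidates are distributions.

The weights $\omega_t^i$ are $3\eta$-steady, because $\ln\frac{1+\eta}{1-\eta}\le3\eta$. So are the stakes $\theta_t^k$, because
\[
|m_{t+1}^k-m_t^k|=\Big|\Big(1-\frac1n\Big)r_t^k-\frac1n\sum_{i=1}^{n-1}r_{t-i}^k\Big|\le2 .
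\]
Write coordinate $k$ of the aggregate as $P_t-P_t'$, where $P_t'=\sum_l\omega_t^{l,1}\theta_t^la_t^k$ and $P_t$ collects the remaining, positive, terms. Both sequences are $24\eta$-steady. Also $P_t\ge p_t^k/4$ and $P_t'\le p_t^k/20$. For $e^x\le1/5$, the function $\ln(1-e^x)$ has slope at most $1/4$ in absolute value. Therefore $P_t-P'_t=P_t(1-P_t'/P_t)$ is steady with constant $24\eta+\frac14\cdot48\eta=36\eta$. \qed

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

For $s\in\mathbb Z$ let $I_s=\{s+1,\dots,s+n\}\cap(n,T]$, and put
\[
X_s=\sum_{t\in I_s}(r_t+\zeta_t),\qquad U_s=\sum_{t\in I_s}v_t .
\]
Both are $\G_{s+n}$-measurable. Let $\bar X_s$ and $\bar U_s$ be their expectations given $\G_{s-n}$, and let $\bar X=\frac1n\sum_s\bar X_s$ and $\bar U=\frac1n\sum_s\bar U_s$.

For $t\in I_s$, the distribution $a_t$ is $\G_{s-n}$-measurable, and $\G_{s-n}\subseteq\G_{t-\tau}$. Condition~\ref{cond} and Jensen's inequality thus give $\E[r_t+\zeta_t\mid\G_{s-n}]\ge0$ and
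\[
\E[v_t\mid\G_{s-n}]\le\min\big\{1,\ B\,\E[r_t+\zeta_t\mid\G_{s-n}]^\kappa\big\}.
\]
Each round of $(n,T]$ lies in exactly $n$ windows, so there are at most $nT$ pairs $(s,t)$. By concavity,
\begin{equation}\label{eq:bar}
\bar X\ge0,\qquad\bar U\le\psi(\bar X).
\end{equation}

We use the following principle, which combines blocking with the chain rule and the convexity property of exponential moments used by \citet{KGE}. Suppose $H_s$ is $\G_{s+n}$-measurable, vanishes when $I_s$ is empty, and satisfies $\E[e^{H_s}\mid\G_{s-n}]\le1$. By iterated conditioning, the sum of $H_s$ over any one residue class modulo $2n$ has exponential moment at most $1$. By Jensen's inequality, so does the average of these $2n$ sums. Markov's inequality then gives $\frac1n\sum_sH_s\le2L$ with probability at least $1-e^{-L}$.

First take $H_s=\lambda(\bar X_s-X_s)-\lambda^2X_s^2$ with $\lambda=\eta/400$. This is admissible because $|\lambda X_s|\le6\lambda n\le\frac12$ and $e^{u-u^2}\le1+u$ for $u\ge-\frac12$. We have $X_s^2\le2(\sum_{t\in I_s}r_t)^2+10n\sum_{t\in I_s}\zeta_t$ and $10\lambda n\le1$. Hence
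\[
\bar X\le\frac1n\sum_sX_s+\frac\lambda n\sum_sX_s^2+\frac{2L}\lambda
\le\sum_tr_t+2\lambda Q(r)+2\Gamma+\frac{2L}\lambda=Y .
\]
By \eqref{eq:bar}, $Y\ge0$ and $\bar U\le\psi(Y)$.

Next take $H_s=(U_s-2\bar U_s)/n$. This is admissible because $U_s/n\in[0,1]$ and $e^u\le1+2u$ on $[0,1]$. It gives $\sum_tv_t\le2\bar U+2nL$. Since also $\sum_tv_t\le T$, we conclude from \eqref{eq:psi} that
\[
\sum_tv_t\le2\psi(Y)+2\min\{nL,T\}\le4\psi(Y+nL).\qquad\qed
\]

\section{Online Convex Optimization}\label{app:oco}

\begin{proof}[Proof of Theorem~\ref{thm:main} for OCO]
Take a $D/T$-net of $\U$ with at most $(3T)^d$ points, all in $\U$. Run the Hedge version of Cascade on these points, with the uniform prior and the losses $\ell_t(k)-\min_\U\ell_t\in[0,1]$, and play the mean of its distribution. By convexity, at every time $t\le T$ the regret against $\U$ exceeds the Hedge regret against the net by at most $1$.

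Let $\sigma$ be the first $t\le T$ with $\max_uR_t^u>\sqrt T$, or $\sigma=T$ if there is none. After round $\sigma$, switch to online gradient descent with step $D/(G\sqrt T)$. Its regret over at most $T$ rounds is at most $DG\sqrt T=\sqrt T$ \citep{Zinkevich}. A single switch of this kind is used by \citet{BBY}. We obtain
\[
\hat R_T\le2\sqrt T+1\le3\sqrt T
\qquad\text{and}\qquad
\hat R_T\le2\big(\max_uR_\sigma^u\big)_+ .
\]
The first inequality is part (a).

For part (b), replace $f^*$ by a nearest net point. This changes each excess loss by at most $1/T$. With $\mu=\E[x_t^f+\zeta_t\mid\G_{t-\tau}]$, the new conditional second moment is at most $2B\mu^\kappa+2/T^2\le4B(\mu+1/T)^\kappa$. So the net satisfies Condition~\ref{cond} with constant $4B$ and slack $\zeta_t+2/T\le5$, and the total slack is $\Gamma+2$.

Now multiply the loss vector of round $t$ by the indicator of $\{\sigma>t-\tau\}$. This event lies in $\G_{t-\tau}$, so the condition is preserved. The modified losses agree with the true ones up to round $\sigma$ and vanish from round $\sigma+\tau$ on. If $\hat R_T'$ is the Hedge regret of Cascade on them, then $\hat R_T\le2((\hat R_T')_++\tau+1)$. Apply the Hedge result to $\hat R_T'$, with $4B$ and $g+2$ in place of $B$ and $g$. As $\rho\ge1$, this changes the bound only by a constant factor.
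\end{proof}

\begin{lemma}\label{lem:lin}
Suppose that the variables $\tilde x_t^u=\ip{u-f^*}{\nabla\ell_t(u)}$ satisfy Condition~\ref{cond} without slack. Then so do the $x_t^u$, with $B$ replaced by $16B/\kappa^2$ if $\kappa>0$, and by $1$ if $\kappa=0$.
\end{lemma}
\begin{proof}
Fix $u$ and $t$. Expectations and the $L^2$ norm $\|\cdot\|$ are conditional on $\G_{t-\tau}$. For $s\in(0,1]$ put $h(s)=\tilde x_t^{f^*+s(u-f^*)}/s$. By convexity, $h$ is nondecreasing and $x_t^u=\int_0^1h$. Also $|h|\le1$ and $\E[h(s)]\ge0$. Hence $\mu=\E[x_t^u]\ge0$, which settles the case $\kappa=0$.

For $s\le\frac12$ we have $\E[h(s)]\le\E[h(\frac12)]\le2\mu$, so the assumption gives $\|h(s)\|\le s^{-1}(2s)^{\kappa/2}\sqrt{B\mu^\kappa}$. Write $x_t^u=y_1+y_2$, where $y_1=\int_0^{1/2}h+\frac12h(\frac12)$. By Minkowski's inequality, $\|y_1\|\le(2/\kappa+1)\sqrt{B\mu^\kappa}$. The remainder satisfies $0\le y_2\le1$ and $\E[y_2]\le\mu$, so $\|y_2\|\le\sqrt\mu\le\sqrt{B\mu^\kappa}$. Thus $\|x_t^u\|\le(4/\kappa)\sqrt{B\mu^\kappa}$.
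\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}(a)}

Put $M=\tau K+g$ and $\Phi=\rho+\rho^{1-\kappa/2}M^{\kappa/2}$, so that $\Psi=\min\{\sqrt{KT},\Phi\}$. Since $K\le T$, we have $\Phi\ge\rho\ge K$. By \eqref{eq:psi}, $K\psi(M)\le\Phi^2$.

\paragraph{Algorithm.}
Choose the level $j$ with $\tau\le n=2^j<2\tau$, and use its notation. Play the aggregate, computed from all the losses, with base $p=w^{(j+1)}$ and the following candidates. The base has mass $\frac12$ and rate $\frac12$. For each $k$ and each $\gamma\in\{\frac12,\frac14,\dots\}$, the strategies $e_k$ and $y^{k,1}$ each have mass $\frac34\pi^k\gamma^2$ and rate $\gamma$. The masses sum to one, and $\sum_l\mu_l/\eta_l=\frac52$.

By Lemma~\ref{lem:agg}, the regret against $p$ is at most $2$. For $k\in\F_K$, $K\ge\ln\tau$ and $\gamma\ge1/(4\tau)$, the regret against $e_k$ or $y^{k,1}$ is at most
\begin{equation}\label{eq:final}
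7K/\gamma+\gamma\sum_{t\le T}d_t^2 .
\end{equation}

\paragraph{The bound $\sqrt{KT}$.}
If $\tau\le\sqrt{T/K}$, use the candidate $p$ and \eqref{eq:worst}. Otherwise use $e_{\hat k}$ in \eqref{eq:final}, with $\frac14\sqrt{K/T}<\gamma\le\frac12\sqrt{K/T}$.

\paragraph{The bound $\Phi$.}
Since $2^{j+1}<4\tau$, the estimate \eqref{eq:tail} covers $p$, and it gives $\hat R_{j+1}\preceq\Phi+\tau K$. This suffices if $\tau K\le96C_1\Phi$. So assume $\tau K>96C_1\Phi$, and pick the rate $\gamma\in(\frac K{4\Phi},\frac K{2\Phi}]$. Then $\gamma\ge1/\tau\ge\eta$ and $\gamma\psi(M)\le\Phi/2$.

Consider the candidates $e_{\hat k}$, $y^{\hat k,1}$ and $y^{f^*,1}$. By the proof of Lemma~\ref{lem:level}, each of them has
\[
\sum_td_t^2\le2V+\min\{n,T\}\le2V+2\psi(M).
\]
By \eqref{eq:cand}, and as in the derivation of \eqref{eq:rec}, the best of the three has regret against $\hat k$ at most
\[
\min\big\{0,\ (\hat R_{j+1})_++n+\eta V-cz\big\}.
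\]
For $\lambda\in[0,1]$ we have $\min\{0,x\}\le\lambda x$, so \eqref{eq:final} yields
\[
\hat R_T\le\lambda\big((\hat R_{j+1})_++n-cz\big)+3\gamma V+29\Phi .
\]
By Lemma~\ref{lem:var} and \eqref{eq:psi}, with probability at least $1-e^{-L}$,
\[
3\gamma V\le\frac32C_1\Phi\Big(1+\frac{z+n(K+L)+\Gamma}M\Big).
\]
The choice $\lambda=96C_1\Phi/M\le1$ cancels $z$ and leaves
\[
\hat R_T\lesssim\Phi\Big(1+\frac{(\hat R_{j+1})_++n(K+L)+\Gamma}M\Big).
\]
Each of $nK$, $g$ and $\Phi+\tau K$ is at most $2M$. Integrating over $L$ gives the bound in expectation. Taking $L=K+1$, both here and in \eqref{eq:tail}, gives the probability bound.

\paragraph{Known parameters.}
If $\sqrt{KT}\le\Phi$ or $\tau K\le96C_1\Phi$, play Cascade. Otherwise use only the candidates $e_k$ and $y^{k,1}$, with masses $\pi^k/2$ and the single rate $\gamma$ chosen above. Then \eqref{eq:final} holds without the restriction $K\ge\ln\tau$, and the rest of the argument is unchanged. \qed

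\section{Proof of Theorem~\ref{thm:minimax}(b)}\label{app:lower}

We start from the usual hypercube construction (see \citealp{Audibert}) and add rare, long bursts in which $f^*$ is clearly best. The bursts make the marginal satisfy the Bernstein condition, yet most coordinates never see one.

\paragraph{Reductions.}
Let $m=\min\{\lfloor\log_2N\rfloor,\lfloor K\rfloor\}$, so that $K/3\le m\le K\le T$. Replacing $K$ by $m$ in $\rho$ and $\Psi$ changes them by at most a factor $3$, and we do so. Put $M=\max\{\rho,\tau m,g\}$. By \eqref{eq:psi}, $\Psi\le3\sqrt{m\psi(M)}$. We may assume $g\le T$ and $\tau\le\lfloor T/m\rfloor$. Indeed, lowering them to these values only strengthens the requirements on the process, and it leaves $\psi(M)\ge T/2$. Set
\[
v=\psi(M)/T,\qquad\epsilon=\tfrac14\sqrt{m/T},\qquad\lambda=m/(8T).
\]

\paragraph{Construction.}
The experts are the vectors $k\in\{-1,1\}^m$, with duplicates if $N>2^m$. Fix $f^*\in\{-1,1\}^m$. At each time $s\in\mathbb Z$, independently, a burst starts with probability $\lambda$. It lasts $\tau$ rounds and carries a uniformly random coordinate. Independently, draw i.i.d.\ uniform coordinates $i_t'$ and i.i.d.\ signs $\xi_t$ with mean $\epsilon$.

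If some burst covers round $t$, let $i_t$ be the coordinate of the latest one, and put $z_t=f^*_{i_t}$. Otherwise call the round \emph{quiet}, and put $i_t=i_t'$ and $z_t=\sqrt v\,\xi_tf^*_{i_t}$. The losses are $\ell_t^k=\frac12-\frac1{34}z_tk_{i_t}$, so
\[
17x_t^k=z_tf^*_{i_t}\,\mathbf 1\{k_{i_t}\ne f^*_{i_t}\}.
\]
The process is stationary, and $\ell_t$ depends only on the draws at times $t-\tau+1,\dots,t$. Hence $\ell_t$ is independent of the losses up to round $t-\tau$, and $\beta(s)=0$ for $s\ge\tau$. Resampling all draws at times $\le0$ changes $(\ell_t)_{t\ge1}$ only if, in one of the two copies, a burst starts in $(1-\tau,0]$. So $\beta(s)\le2\lambda\tau\le\tau K/T$ for all $s\ge1$.

\paragraph{The condition holds.}
Take $\zeta_t=\zeta=g/T$. A round is covered by a burst with probability $q=1-(1-\lambda)^\tau$, and $\tau m/(16T)\le q\le1/8$. Put $\mu=q+(1-q)\epsilon\sqrt v$. If $k$ differs from $f^*$ in a fraction $h$ of the coordinates, then
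\[
\E[17x_t^k]=h\mu,\qquad\E[(17x_t^k)^2]\le h(v+q).
\]
We claim that $v\le16B\max\{\mu,\zeta\}^\kappa$. There are three cases.
\begin{itemize}
\item If $M=g$, then $v\le B\zeta^\kappa$.
\item If $M=\tau m$, then $v\le B(16q)^\kappa\le16B\mu^\kappa$.
\item If $M=\rho$, then $v\le B(\rho/T)^\kappa$, which means $v^{1-\kappa/2}\le B(m/T)^{\kappa/2}$. Hence $v\le B(4\epsilon\sqrt v)^\kappa\le B(5\mu)^\kappa$.
\end{itemize}
Since $h\le h^\kappa$ and $hq\le h\mu\le(h\mu)^\kappa$, we get $h(v+q)\le17B(h\mu+\zeta)^\kappa$. Dividing by $17^2$ gives $\E[(x_t^k)^2]\le B\,\E[x_t^k+\zeta]^\kappa$. By independence, this is Condition~\ref{cond} at lag $\tau$.

\paragraph{The regret is large.}
Draw $f^*$ uniformly. We may tell the learner all burst times and all coordinates in advance, and reveal $z_t$ after round $t$. Let $\mathrm{err}_t$ be its weight in round $t$ on the experts with $k_{i_t}\ne f^*_{i_t}$. Burst rounds add nonnegative regret. Since $\xi_t$ is independent of $f^*$ and of everything the learner has seen,
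\[
\E[R_T^{f^*}]\ge\frac{\epsilon\sqrt v}{17}\sum_{t\le T}\E\big[\mathrm{err}_t\,\mathbf 1\{t\text{ is quiet}\}\big].
\]
With probability at least $1-\frac18-2T\lambda/m=\frac58$, round $t$ is quiet and no burst meeting $[1,T]$ carries the coordinate $i_t'$. On this event, the learner's information about $f^*_{i_t}$ consists of at most $\nu_t=|\{1\le s<t:i_s'=i_t'\}|$ independent signs with mean $\pm\epsilon$. Each sign contributes Kullback--Leibler divergence $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$ between the two values of $f^*_{i_t}$. By Pinsker's inequality, given the burst times and all coordinates, $\mathrm{err}_t$ then has mean at least $\frac12(1-\epsilon\sqrt{3\nu_t/2})$.

As $\E[\nu_t]\le T/m$, each summand above is at least $\frac12\big(\frac58-\frac14\sqrt{3/2}\big)>0.15$. Therefore
\[
\E[R_T^{f^*}]\ge\frac{0.15}{68}\sqrt{mTv}\ge\frac1{500}\sqrt{m\psi(M)}\gtrsim\Psi .
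\]
This holds on average over $f^*$, and hence for some fixed $f^*$. \qed

\end{document}
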